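\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Os}{O^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\T}{^{\mathrm T}}

\title{Homotopy Relaxation Training of Two-Layer ReLU Neural Networks\\ Is a Universal Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homotopy relaxation training runs gradient descent while the activation $\sigma_s=(1-s)\,\mathrm{Id}+s\,\mathrm{ReLU}$ changes with a parameter $s\in[0,2]$. We determine how much this freedom can achieve. Consider a wide two-layer network in the neural tangent kernel scaling, with paired Gaussian initialization and fixed output signs, trained by full-batch gradient descent at a constant learning rate. If $s$ is held at $1$, this is a kernel method. We prove that the choice of $s$ alone makes it a universal learner. For every polynomial-size algorithm that outputs two-layer ReLU networks with polynomially bounded weights, there is a polynomially long sequence of values of $s$ under which training ends at the output of that algorithm, on any normalized nondegenerate sample. The sequence depends neither on the data nor on the initialization. The algorithm sees the sample rounded, rotated and reordered, the last two being forced by symmetry. The result tolerates inverse-polynomial noise in every step. As an application, a single sequence learns all parities, which the same network cannot do with a fixed ReLU activation.
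\end{abstract}

\section{Introduction}

Training a neural network (NN) with the rectified linear unit (ReLU) is a nonconvex problem, whereas training a linear network is easy. This suggests a continuation method that starts from the linear activation and deforms it during training. Lopez-Paz \cite[Section 8.2.2]{lopez} proposed such a method and asked which solutions it finds, and Chen and Hao \cite{chenhao} studied a homotopy in the architecture. Yang, Chen and Hao \cite{ych} introduced the homotopy relaxation training algorithm (HRTA). It uses the activations
\[
\sigma_s(u)=(1-s)u+s\,\sigma(u),\qquad \sigma(u)=\max\{u,0\},
\]
and allows $s$ to run past ReLU ($s=1$) up to the absolute value ($s=2$).

The analysis in \cite{ych} treats a fixed number of stages in the neural tangent kernel (NTK) regime \cite{jacot,du}, where the only possible gain is a better kernel. It leaves open how many stages, and which values of $s$, should be used. Behind this lies a more basic question. What can gradient descent achieve with a changing activation that it cannot achieve with a fixed one?

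In this paper, we show that it can achieve whatever any efficient algorithm can, up to the symmetries of the network. We take the classical NTK model with a trained first layer, the square loss, full-batch gradient descent and the learning rate $3$. For $s\equiv1$ the model stays in the kernel regime forever (Proposition \ref{lazy}). Now let $\mathcal A$ be any polynomial-size circuit that maps a sample to a two-layer ReLU NN. Theorem \ref{main} provides a sequence $s_0=0,s_1,\dots,s_{T-1}=1$ in $[0,2]$, of polynomial length, under which the same model ends at the output of $\mathcal A$. The sequence is fixed before the data and the initialization are drawn. Corollary \ref{parity} derives an unconditional separation between HRTA and plain ReLU training.

The closest earlier work is that of Abbe and Sandon \cite{as}, who proved that stochastic gradient descent can emulate any efficient learner, and of Abbe, Kamath, Malach, Sandon and Srebro \cite{akmss}, who extended this to batch gradients of sufficient precision. We take from these papers the goal of emulation and the idea that accurate batch gradients reveal individual samples. Their networks are deep, and the emulated algorithm is built into the architecture and the initial weights; the same is true in \cite{welper}. Goel, Kakade, Kalai and Zhang \cite{goel} use a special recurrent convolutional architecture with random restarts to find algorithms of constant description length. Chatziafratis, Roughgarden and Wang \cite{crw} put the computation into adversarial training data. Abbe and Boix-Adser\`a \cite{ab} asked whether regular architectures with random initialization are universal, and showed that their symmetries are an obstruction. Our theorem gives a converse for homotopy training: symmetry is the only obstruction to emulation, already with one hidden layer. To our knowledge, it is the first universality theorem for a standard two-layer NN with Gaussian initialization.

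The rest of the paper has four parts. Section \ref{sec:alg} describes the algorithm and the assumptions. Section \ref{sec:main} proves universality, Section \ref{sec:par} applies it to parities, and Section \ref{sec:end} discusses its limits.

\section{Homotopy Relaxation Training Algorithm}\label{sec:alg}

Let $S=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ be a sample. We write $z=(1,x)$ and $z_i=(1,x_i)$. The network and its loss are
\[
\phi_s(x;\boldsymbol\theta)=\frac1{\sqrt m}\sum_{k=1}^m a_k\,\sigma_s(\omega_k\cdot z),
\qquad
\mathcal R_{S,s}(\boldsymbol\theta)=\frac1{2n}\sum_{i=1}^n|y_i-\phi_s(x_i;\boldsymbol\theta)|^2,
\]
where $\boldsymbol\theta=(\omega_k)_{k\le m}$ and $m$ is even. The output weights are fixed: $a_k=1$ for $k\le m/2$, and $a_k=-1$ otherwise. We use the paired initialization of \cite{cob,zxlm}, which makes the initial output zero. Thus $\omega_k(0)=g_k$, where $g_1,\dots,g_{m/2}$ are independent $\mathcal N(0,I_{d+1})$ vectors and $g_{k+m/2}=g_k$.

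\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} (HRTA).\quad \textbf{Input:} the sample $S$ and a \emph{schedule} $s_0,\dots,s_{T-1}\in[0,2]$.

For $t=0,\dots,T-1$ and all $k$, set
\[
\omega_k(t+1)=\omega_k(t)-3\,\nabla_{\omega_k}\mathcal R_{S,s_t}(\boldsymbol\theta(t))+\zeta_k(t).
\]
\textbf{Output:} the ReLU network $\phi_1(\cdot\,;\boldsymbol\theta(T))$.}}
\medskip

Here $\zeta_k(t)$ is arbitrary, possibly adversarial, noise with $\|\zeta_k(t)\|\le m^{-2}$. We include it to show that nothing below relies on exponential precision.

\begin{assumption}\label{data}
For an integer $K\ge\max\{n,d,2\}$ and $\mathbb G:=K^{-1}\mathbb Z\cap[-K,K]$, the following hold.
\begin{enumerate}
\item[(i)] $\sum_i x_i=0$, $\ \max_i\|x_i\|=\frac12$, and $\frac1n\sum_i y_i=1$.
\item[(ii)] $\|x_i-x_j\|\ge 1/K$ for $i\ne j$, and $\frac1n\sum_i x_ix_i\T\succeq I/K$.
\item[(iii)] $y_i\in\mathbb G$ for all $i$.
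\end{enumerate}
\end{assumption}

Condition (i) is obtained by shifting and scaling, (ii) is nondegeneracy, and (iii) says that the labels have finite precision. No distribution is assumed.

\begin{definition}
A \emph{learner of size $K$} is a Boolean circuit $\mathcal A$ with at most $K$ gates. It maps $n$ labelled points $\hat S\in(\mathbb G^d\times\mathbb G)^n$ to at most $K$ pairs of vectors $\omega_l^{+},\omega_l^-\in\mathbb G^{d+1}$. We identify its output with the network
\[
\mathcal A(\hat S)(x)=\sum_l\big[\sigma(\omega_l^+\cdot z)-\sigma(\omega_l^-\cdot z)\big].
\]
\end{definition}

\begin{remark}
In \cite{ych}, both layers are trained, there is no bias, and $s$ increases from stage to stage. We train the first layer only, as in \cite{du}, and we allow $s$ to move in both directions. The over-relaxed range $s>1$ is used throughout our construction.
\end{remark}

\section{Universality Analysis}\label{sec:main}

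We first treat the fixed activation in Section \ref{sec:kernel}. The proof of Theorem \ref{main} then has four steps.
\begin{enumerate}
\item A linear stage followed by one ReLU step makes every neuron inactive (Lemma \ref{start}).
\item Through the slope $1-s$, the inactive neurons add a large, known constant to the residual. The schedule uses it to activate a few neurons and operate on them (Proposition \ref{ops}).
\item These operations turn single neurons into registers (Proposition \ref{reg}).
\item The registers read the sample, run the learner and store its output (Proposition \ref{prog}).
\end{enumerate}

\subsection{Preliminaries}

Assumption \ref{data} is in force throughout, and $m\ge K^{C_0}$ for a large absolute constant $C_0$.

\textbf{1.} $\Os(f)$ denotes a quantity of norm at most $(K\log m)^Cf$, where $C$ is an absolute constant. We choose $C_0$ last, so every $\Os(1)$ below is at most $m^{0.01}$. We put $\eps=m^{-1/2}$ and $R=2\sqrt{d+1}+4\sqrt{\log m}$.

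\textbf{2.} The first coordinate of $q\in\mathbb R^{d+1}$ is its \emph{bias}, and the remaining coordinates form its \emph{slope}. The numbers $q\cdot z_i$ are its \emph{levels}. All levels of $e=(1,0,\dots,0)$ equal $1$. Note that $z_i\cdot z_j\in[\frac34,\frac54]$.

\textbf{3.} $\av{\cdot}$ is the average over the sample index $i$. By Assumption \ref{data},
\[
\av z=e,\qquad \Sigma:=\av{zz\T}=\begin{pmatrix}1&0\\0&\Sigma_0\end{pmatrix},\qquad \tfrac1K I\preceq\Sigma_0\preceq\tfrac14I .
\]
The least squares vector $\beta^*=\Sigma^{-1}\av{yz}$ has bias $1$ and norm $\Os(1)$.

\textbf{4.} We write $\alpha=1-s\in[-1,1]$ and $V_k=\eps a_k\omega_k$. Neuron $k$ is \emph{active} on sample $i$ if $\omega_k\cdot z_i>0$, and $\chi_{ki}$ is the indicator of this. Let $\psi_{ki}=\alpha+(1-\alpha)\chi_{ki}$. Up to noise of norm $m^{-5/2}$, one step of Algorithm 1 is
\begin{equation}\label{step}
V_k^+=V_k+\frac3m\av{r\,\psi_k\,z},\qquad r_i=y_i-\sum_k\psi_{ki}\,V_k\cdot z_i .
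\end{equation}

\subsection{Gradient descent kernel for a fixed activation}\label{sec:kernel}

Let $\Theta(x,x')=(z\cdot z')\,\mathbf P(g\cdot z>0,\ g\cdot z'>0)$, where $g\sim\mathcal N(0,I_{d+1})$. The next statement follows from the standard argument of \cite{du}. It shows that our width and learning rate do not leave the kernel regime by themselves.

\begin{proposition}\label{lazy}
With probability at least $1-1/K$ over the initialization, the following holds for all admissible labels. Run noiseless gradient descent with $s\equiv1$ and any learning rates $\tau_t\in[0,3]$. Then at all times the output is within $m^{-1/4}$, uniformly on $\|x\|\le1$, of a function in $\mathrm{span}\{\Theta(x_i,\cdot)\}_{i\le n}$.
\end{proposition}

\begin{proof}
By the Vapnik--Chervonenkis inequality \cite[Section 8.3]{vershynin}, with the stated probability the empirical measure of the $g_k$ agrees with the Gaussian measure up to $\Os(\eps)$ on all intersections of two half-spaces. Suppose that every $\omega_k$ is within $m^{-1/3}$ of $g_k$ before and after a step. At any given point, only a fraction $O(m^{-1/3})$ of the neurons has then changed its activity. Hence the step changes the output at $x$ by
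\[
\frac{\tau_t}{n}\sum_ir_i\,\Theta(x_i,x)+\Os(m^{-1/3})\,\tau_t\|r\| .
\]
The eigenvalues of the matrix $(\Theta(x_i,x_j)/n)$ are at most $\frac12\|\Sigma\|=\frac12$, by Schur's bound for Hadamard products. They are at least $1/\Os(1)$, by Proposition \ref{os} applied to the vectors $z_i/\|z_i\|$. Therefore $\|r^+\|\le(1-\tau_t/\Os(1))\|r\|$, and $\sum_t\tau_t\|r(t)\|=\Os(1)$. So each $\omega_k$ moves by $\Os(\eps)$ in total, which closes the induction. The error terms add up to $\Os(m^{-1/3})$.
\end{proof}

\subsection{The first two stages}

The linear activation doubles the curvature of the loss in the bias direction, and the learning rate $3$ becomes unstable there. The resulting growth resembles the catapult effect of \cite{catapult}. In this subsection and the next we assume the bounds
\begin{equation}\label{norms}
\max_k\|g_k\|\le R/2,\qquad \Big\|\sum_{k\le m/2}g_k\Big\|\le R\sqrt m .
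\end{equation}

\begin{lemma}\label{start}
Let $1\le B_0=\Os(1)$. There are $J=O(\log m)$ and $B\in[B_0,4B_0]$, depending only on $B_0$ and $m$, such that after $J$ steps with $s=0$ and one step with $s=1$,
\[
V_k=a_k(\eps g_k-Be)+\tfrac B3e+\Os(1/m)\qquad\text{for all }k.
\]
\end{lemma}

\begin{proof}
Choose an odd $J$ such that $b=(1+2^J)/m$ satisfies $B:=\frac34b\in[B_0,4B_0]$. For $s=0$, all $V_k$ receive the same increment. Their mean $\bar V$ starts at $0$ and satisfies $\bar V^+=\bar V+3\Sigma(\beta^*/m-\bar V)$. After $J$ steps,
\[
\bar V=\tfrac1m\big(I-(I-3\Sigma)^J\big)\beta^*=be+\Os(1/m),
\]
because $I-3\Sigma$ multiplies the bias by $-2$ and does not expand the slope. The noise contributes $O(2^Jm^{-5/2})=\Os(m^{-3/2})$. Thus $V_k=a_k\eps g_k+be+\Os(1/m)$.

Now the neurons with $a_k=1$ are active on all samples, and the others on none. By \eqref{norms}, the residual for $s=1$ is $r_i=-mb/2+\Os(1)$. The ReLU step therefore adds $-\frac32be+\Os(1/m)$ to each $V_k$ with $a_k=1$, and the claim follows.
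\end{proof}

From now on we separate the motion shared by all inactive neurons. Let $H=-\frac B3e$ at the end of Lemma \ref{start}, let $H$ evolve as in \eqref{motion}, and put $q_k=a_k(V_k+H)+Be$. Initially $q_k=\eps g_k+\Os(1/m)$. Up to noise, \eqref{step} becomes
\begin{gather}
H^+=H-\frac{3\alpha}m\av{rz},\qquad q_k^+=q_k+\frac{3(1-\alpha)}m\av{a_kr\,\chi_k\,z},\label{motion}\\
r_i=y_i+m\alpha\,H\cdot z_i-\alpha\sum_ka_k\,q_k\cdot z_i-(1-\alpha)\sum_k\chi_{ki}\,V_k\cdot z_i.\label{res}
\end{gather}
In particular, $q_k$ stays in place while neuron $k$ is inactive.

For $a=\pm1$, we call $\{k:a_k=a\}$ \emph{side $a$}. If $H=-a\ell e$ and $\vt=B-\ell$, then
\begin{equation}\label{thr}
\eps\omega_k=q_k-\vt e\ \text{ on side }a,\qquad \eps\omega_k=q_k-(B+\ell)e\ \text{ on side }-a .
\end{equation}
We then say that \emph{the threshold is at $\vt$ on side $a$}. A neuron of that side is active exactly where its level exceeds $\vt$.

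\subsection{Three operations realized by later stages}

We now define an exact model. Its state is the list $(q_k)$, and it starts from $q_k=\eps g_k$. A vector is \emph{above} $\vt$ if all its levels are at least $\vt+m^{-0.9}$. It is \emph{below} $\vt$ if all its levels are at most $\vt-m^{-0.9}$. Each operation acts on one side $a$, and it \emph{touches} the neurons of that side that have a level exceeding $\vt$. We write $A$ for the set of touched neurons, $\beta=a(\beta^*-e)$, and $\nu_0=\lfloor m^{1/4}\rfloor$.

\begin{itemize}
\item $\op{Cut}(\vt,\Delta)$ adds $\Delta e$ to $q_k$ for all $k\in A$. It is \emph{legal} if every neuron of the side is above or below $\vt$.

\item $\op{Fit}(\vt,c)$ adds a common vector to the $q_k$, $k\in A$, such that afterwards $\sum_{k\in A}(q_k-\vt e)=\beta+ce$. It does nothing if $A$ is empty. It is legal if every neuron of the side is above or below $\vt$ and, for each $k\in A$, the old and the new bias both exceed $\vt+1+\|\text{old slope}\|+\|\text{new slope}\|$.

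\item $\op{Probe}(\vt,\Delta,\nu)$, where $\Delta\ge\eps$ and $\nu\in\{0,\nu_0\}$, performs
\begin{equation}\label{probe}
q_k\ \leftarrow\ q_k+\frac1n\sum_{i:\ q_k\cdot z_i>\vt}\Big(\Delta+\frac{3\nu}{m}\,ay_i\Big)z_i .
\end{equation}
It is legal if no level on the side is within $m^{-0.6}$ of $\vt$, and all levels of touched neurons are at least $\vt-\Delta/(2n)$. If $\nu=\nu_0$, these levels must also be at most $\vt+1/\nu_0$.
\end{itemize}

A \emph{program} is a fixed list of operations, together with numbers $E\ge D\ge10$. We say that it \emph{runs within $\Lambda$} on a given sample and initialization if three conditions hold.
\begin{enumerate}
\item All operations are legal, and all thresholds lie in $[0,\Lambda]$.
\item The number $\Lambda$ bounds $K$, $E$, the length of the list, all $|\Delta|$ and $|c|$, all $\|q_k\|$, and the number of neurons ever touched.
\item At the end, each neuron either is an \emph{output neuron}, meaning that $q_k=Ee+u_k$ with $\|u_k\|\le D/10$, or satisfies $q_k\cdot z\le E-0.8D$ for all $\|x\|\le1$.
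\end{enumerate}

\begin{proposition}\label{ops}
For every program and every $\Lambda=\Os(1)$ there is a schedule of length $T=\Os(m)$, starting with $s=0$ and ending with $s=1$, with the following property. Whenever \eqref{norms} holds and the program runs within $\Lambda$,
\[
\sup_{\|x\|\le1}\Big|\phi_1(x;\boldsymbol\theta(T))-\sum_{k\text{ output}}a_k\,\sigma(u_k\cdot z)\Big|=\Os(1/m).
\]
\end{proposition}

\begin{proof}
Start with Lemma \ref{start} for $B_0=10^3\Lambda^2$. We describe the rest of the schedule along with a nominal trajectory, on which $H=he$, and then bound the errors.

\emph{Single steps.} Apart from two kinds of long runs described below, the nominal trajectory keeps only the term $m\alpha H\cdot z_i$ of \eqref{res}. With $\ell=-ah$, such a \emph{single step} reads
\begin{equation}\label{nominal}
h^+=(1-3\alpha^2)h,\qquad q_k^+=q_k-3\alpha(1-\alpha)\,\ell\,\av{\chi_kz}\quad\text{on side }a .
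\end{equation}
If neuron $k$ is active on all samples, then $q_k-\vt e$ changes by $-3\alpha\ell e$.

\emph{Placing the threshold.} Each operation starts and ends at $h=-B/3$. No neuron is active while $|h|\le2B/3$, and one step can multiply $h$ by any number in $[-2,1]$. Let $\ell=B-\vt$. We place the threshold at $\vt$ on side $+1$ through $-\frac B3\to\frac{2B}3\to-\ell$, and on side $-1$ through $-\frac B3\to\frac{2B}3\to-\frac{2B}3\to\ell$. By \eqref{thr}, the other side stays inactive during the operation.

\emph{Cut.} Take one step with $\alpha=-\frac1{10}$ and one with $\alpha=\frac{10}{97}$. For $k\in A$, these steps change $q_k-\vt e$ by $0.3\ell e$ and then by $-0.3\ell e$. So the touched neurons stay active on all samples. They and the threshold have advanced by the same known amount $G\in[0.06\ell,\,0.07\ell]$. The untouched neurons stay inactive, because the threshold only rises.

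Next take one step with the $\alpha\in(0,\frac1{10})$ that solves $3\alpha(1-\alpha)(\ell-G)=G-\Delta$. The net displacement of the touched neurons is then $\Delta e$. The threshold is between $0.05B$ and $0.1B$, so all neurons are inactive, and one more step returns $h$ to $-B/3$. We call these four steps a \emph{release} when $\Delta=0$.

\emph{Fit.} Take a run of $\lceil mK\log m\rceil$ steps with $\alpha=(a-c)/(m\ell)$. In this run the nominal $h$ is constant, and
\begin{equation}\label{fit}
q_k^+=q_k+\frac3m\,\Sigma\Big(\beta+ce-\sum_{j\in A}(q_j-\vt e)\Big),\qquad k\in A .
\end{equation}
Let $P=I-\frac{3|A|}m\Sigma$. After $t$ steps, $q_k=P^tq_k^{\rm old}+(I-P^t)q_k^{\rm new}$, where $q_k^{\rm new}$ is the result of $\op{Fit}$. The matrix $P$ is block diagonal and $0\preceq P\preceq I$. So legality keeps all levels of the touched neurons above $\vt+1$. If $A\neq\emptyset$, then $\|P^t\|\le m^{-3}$ at the end of the run. Finish with a release.

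\emph{Probe.} Take a run of $\nu$ steps with $\alpha=0$. In this run $h$ is constant, and each nominal step adds $\frac3m\av{ay\chi_kz}$ to $q_k$. The total displacement is $\Os(m^{-3/4})$, so no $\chi_{ki}$ changes. Then take one step with the $\alpha<0$ that solves $-3\alpha(1-\alpha)\ell=\Delta$. This gives \eqref{probe}.

The last step raises every level of a touched neuron by at least $3\Delta/(4n)$. It raises the threshold by $3\alpha^2\ell\le\Delta^2/(3\ell)\le\Delta/(100n)$. So all levels of touched neurons now exceed the threshold by at least $\Delta/(8n)$. Finish with a release.

\emph{Output.} After the last operation, place the threshold at $E-D/2$ on side $+1$. Exactly the output neurons of that side are active. Take two steps with $\alpha=-\gamma\le0$, and put $\lambda=1-3\gamma^2$. These steps turn $\ell$ into $\ell_2=\lambda^2\ell$. Then take one step with the $\alpha>0$ that solves $(1-3\alpha^2)\ell_2=-(B-E)$. This $\alpha$ is at most $1$ if $\lambda^2\ge\frac12$.

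The threshold is now at $E$ on side $-1$, so the output neurons of that side have $\eps\omega_k=u_k$. Those of side $+1$ have $\eps\omega_k=u_k+F(\gamma)e$, where
\[
F(\gamma)=\tfrac D2+3\gamma(1+\lambda)\ell-\sqrt{3\ell_2(\ell_2+B-E)} .
\]
We have $F(0)<0$. For $\lambda=2^{-1/2}$ the middle term exceeds $1.59\ell$ and the root is at most $1.5\ell$, so $F>0$. Choose $\gamma$ between these values with $F(\gamma)=0$. By \eqref{thr}, all other neurons are inactive on $\|x\|\le1$. Finally, append one step with $s=1$. It changes each $\eps\omega_k$ by $\Os(1/m)$.

None of these values of $\alpha$ depends on the sample, on the initialization or on the sets $A$.

\emph{Errors.} We show by induction on the steps that the true activity pattern is the nominal one, and that $H$ and all $q_k$ are within $\Os(1/m)$ of their nominal values. The induction hypothesis enters the constants only through the crude bounds $\|q_k\|\le B$ and $\|H\|\le2B$, and through the bound $\Lambda$ on the number of touched neurons.

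A neuron that has never been touched has moved only by noise, so it has $q_k=\eps g_k+\Os(1/m)$. The Gaussian vectors cancel in pairs, and hence $\sum_ka_kq_k=\Os(1)$. By \eqref{res},
\begin{equation}\label{res2}
r_i=m\alpha\,H\cdot z_i+\Os(1).
\end{equation}

Consider $H-he$ first. In a single step it is multiplied by $I-3\alpha^2\Sigma$, up to an error $\Os(1/m)$. This matrix multiplies the bias by $h^+/h$ and does not expand the slope. So the bias error divided by $|h|$, and the slope error, each grow by $\Os(1/m)$. There are $\Os(1)$ single steps, and $B/3\le|h|\le B$ throughout. In the run of a $\op{Fit}$, $H$ moves by $\Os(m^{-2})$ per step, since $\alpha=\Os(1/m)$. In the run of a $\op{Probe}$ it does not move. Therefore $H-he=\Os(1/m)$ at all times.

Next consider the Euclidean norm of the errors of all neurons that the program touches. By \eqref{motion} and \eqref{res2}, a single step increases it by $\Os(1/m)$. In the run of a $\op{Probe}$ we have $r_i=y_i+\Os(1/\nu_0)$, so the whole run adds $\Os(1/m)$. In the run of a $\op{Fit}$, \eqref{res} gives
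\[
ar_i=ay_i+c-a-\sum_{j\in A}(q_j-\vt e)\cdot z_i+\Os(1/m).
\]
So the true step is \eqref{fit} up to $\Os(m^{-2})$. The affine map \eqref{fit} is nonexpansive in $(q_k)_{k\in A}$, and this run also adds $\Os(1/m)$. The noise contributes $\Os(m^{-3/2})$ in total.

All errors are therefore $\Os(1/m)$. Until the output neurons are in place, every nominal level stays at least $m^{-0.9}$ from the threshold. This closes the induction.
\end{proof}

\subsection{Registers}

The program does not know the initialization, so it must find neurons by scanning. The next lemma collects the properties that this requires. Put $\mu_k=\max_ig_k\cdot z_i$ for $k\le m/2$.

\begin{lemma}\label{event}
There is $1\le Y=\Os(1)$ with the following property. Let $M=\Os(1)$ and $1/w=\Os(1)$. Then there are numbers $R=t_0>t_1>\dots>t_N>0$, with $N=\Os(1)$, and an index $N'$, all independent of the sample, such that the following hold with probability at least $1-1/K$.
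\begin{enumerate}
\item[(a)] The bounds \eqref{norms} hold.
\item[(b)] Each interval $(t_j,t_{j-1}]$ contains at most one $\mu_k$. At least one $\mu_k$ exceeds $t_{N'}$, and at least $M+2$ of them lie in $(t_N,t_{N'}]$.
\item[(c)] Let $g_{k^*}\cdot z_{i^*}=\max_k\mu_k$. No other level of $g_{k^*}$ lies in the same interval $(t_j,t_{j-1}]$. The levels of
\[
p:=g_{k^*}+4Rz_{i^*}-4nRe
\]
lie in $[-Y,Y]$ and are at least $1/Y$ apart.
\item[(d)] No level of any $g_k$ is within $m^{-0.05}$ of any $t_j$. No level of $p$, or of any $p+z_j/(2Y)$, is within $m^{-0.05}$ of $w\mathbb Z$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:event}. We work on this event from now on. Everything below takes place in the exact model and is done on each side separately.

We say that a neuron is in \emph{slot} $l\in\{1,\dots,L\}$ with \emph{content} $u$ if $q=lDe+u$ and $\|u\|\le D/10$. Here $L=\Os(1)$ is large enough to supply all the slots named below. Neither the contents nor the number of operations will depend on $D$. So we can choose $D=\Os(1)$ at the end, larger than ten times every content and every parameter of the register instructions below.

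Let $D/2\le\vt_1<\vt_2$, and suppose that every neuron is above or below each of these two numbers. For $W=10LD$, the sequence
\[
\op{Cut}(\vt_2,W),\qquad\op{Cut}(\vt_1,\Delta),\qquad\op{Cut}(W/2,-W-\Delta)
\]
adds $\Delta e$ to the neurons between $\vt_1$ and $\vt_2$ and restores all others. It is legal provided that the moved neurons end in slots. We call it a \emph{move}. In particular, we can move whatever occupies one slot to any other slot.

Reserve an empty slot $L_1$, and call the slots $L_1+1,L_1+2,\dots,L$ the \emph{work slots} $1,2,\dots$. They are empty unless we say otherwise. Suppose that the work slots $l_1,\dots,l_\kappa$ hold one neuron each. Then $\op{Fit}(L_1D,cD)$ raises each of these neurons by $(c-\sum_jl_j)/\kappa$ slots and changes the contents by
\begin{equation}\label{mix}
u_j\ \leftarrow\ u_j+\frac1\kappa\Big(\beta-\sum_{j'}u_{j'}\Big).
\end{equation}
We call this a \emph{fit with total $c$}. We use it only when the rise is a nonnegative integer, and it is then legal. The map \eqref{mix} is an orthogonal projection onto an affine subspace within $\|\beta\|$ of the origin. So it increases the Euclidean norm of the contents by at most $\|\beta\|$.

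A \emph{register} is a known slot that holds exactly one neuron.

\begin{proposition}\label{reg}
A fixed list of $\Os(1)$ legal operations creates $M$ registers with contents $\Os(1)$, and one more register with content $\frac23\eps p$.
\end{proposition}

\begin{proof}
\emph{Scanning.} Let $\Delta_0=4nR\eps$. For $j=1,\dots,N$, apply $\op{Probe}(\eps t_j,\Delta_0,0)$ and then $\op{Cut}(\eps t_j,D-\Delta_0)$. These operations are legal by (a) and (d). Round $j$ advances the neurons found earlier by exactly one slot. If some $\mu_k$ lies in $(t_j,t_{j-1}]$, it also puts neuron $k$ into slot $1$, with content $\Os(\eps)$.

After $N$ rounds, each interval corresponds to a \emph{source slot}, which holds at most one neuron. By (c), the highest occupied source slot has content $\eps p$. The neurons that were not found are never touched.

\emph{Filling the registers.} Take an empty target slot, and do the following for each source slot with $j>N'$. Move the source to work slot $1$ and the target to work slot $2$, and fit with total $7$. A lone neuron lands in work slot $7$, while a pair lands in work slots $3$ and $4$. Move work slots $4$ and $7$ to the target, and work slot $3$ back to the source. In this way the target takes one neuron and no more. By (b), we can fill $M+2$ targets.

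\emph{Selecting $p$.} Move two of the new registers to work slots $2$ and $3$, and fit with total $5$. Their contents now add up to $\beta$. For $j=1,\dots,N'$, move source $j$ to work slot $1$ and fit with total $21$. The nonempty cases are
\[
\{2,3\}\mapsto\{10,11\},\qquad\{1,2,3\}\mapsto\{6,7,8\},\qquad\{1\}\mapsto\{21\}.
\]
Move work slots $10$ and $11$ back to $2$ and $3$. Move work slot $6$ to a fixed new slot, and move work slots $7$, $8$ and $21$ to a slot that is otherwise unused. The first case leaves the contents unchanged. The second case occurs exactly once, at the highest occupied source. By \eqref{mix}, it turns the content $\eps p$ into $\frac23\eps p$.
\end{proof}

Registers support the following instructions, in which $\vt$ refers to the levels of the content. The first two require the content to be above or below $\vt$. They become unconditional when $\vt$ is sufficiently negative.

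\begin{itemize}
\item \emph{Add:} if $u$ is above $\vt$, add $\Delta e$ to it. This is one move.
\item \emph{Reset:} if $u$ is above $\vt$, replace it by $\beta$. Move the part of the slot above $\vt$ to work slot $1$, fit with total $1$, and move back.
\item \emph{Average} $\kappa$ registers: $u_j\leftarrow u_j-\frac1{\kappa+1}\sum_{j'}u_{j'}$. Reset a spare register to $\beta$, move all $\kappa+1$ registers to work slots, fit with zero rise, and move them back.
\item \emph{Probe:} apply \eqref{probe} to $u$, under the same conditions of legality. Move the register to work slot $1$, apply $\op{Probe}$ there, and move it back.
\end{itemize}

\subsection{Reading, computing and writing}

\begin{lemma}\label{lin}
Given registers with contents $u_1,\dots,u_\kappa$, any choice of signs and any $\kappa'\ge1$, we can create $\kappa'$ registers with content $\frac1{4(\kappa+\kappa'+1)}\sum_j\pm u_j$. This takes $O(\kappa+\kappa')$ instructions and registers.
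\end{lemma}

\begin{proof}
Averaging one register halves it. Averaging $(\beta/2,\beta)$ makes the first content $0$, so we can create zeros. Halving twice turns $u$ into $u/4$, and averaging $(u,0,0)$ produces $-u/4$. Prepare $\mp u_j/4$ in this way, and average these registers together with $\kappa'$ zeros.
\end{proof}

Let $Q=100M$. A register \emph{stores the integer $b$} if its content is $bQe+u'$, where the \emph{remainder} $u'$ has norm at most $2\sqrt M$.

\begin{lemma}\label{gate}
Suppose that some registers store bits, with remainders of norm at most $2$. Then any Boolean circuit can be evaluated on these bits, with $O(1)$ instructions and registers per wire.
\end{lemma}

\begin{proof}
Suppose that a register stores an integer from a known finite set. We can apply any integer-valued map $F$ to it by Add instructions. Go through the possible values $b$ in decreasing order, and use the threshold $(b-\frac12)Q$ to send $b$ to $F(b)-b_0$. Here $b_0$ is so large that the new values lie below all the old ones. Then add $b_0Qe$. The remainder does not change.

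Given stored bits $b_1,b_2$, change them to $3b_1,3b_2$ and average the two registers. They now store $2b_1-b_2$ and $2b_2-b_1$. Each of these numbers determines the pair $(b_1,b_2)$. So we can realize every map $\{0,1\}^2\to\{0,1\}^2$, including copying and NAND. Averaging does not increase the Euclidean norm of the list of remainders, which starts at no more than $2\sqrt M$.
\end{proof}

\begin{proposition}\label{prog}
For suitable $w$ and $M$ in Lemma \ref{event}, the following holds on its event. There are an orthogonal matrix $O$, a permutation $\pi$ and points $\hat x_i\in\mathbb G^d$ with $\|\hat x_i-Ox_{\pi(i)}\|_\infty\le1/K$. Put $\hat S=((\hat x_i,y_{\pi(i)}))_{i\le n}$. For every learner $\mathcal A$ of size $K$ there is a program, independent of the sample and of the initialization, that runs within $\Lambda=\Os(1)$ and satisfies
\[
\sup_{\|x\|\le1}\Big|\sum_{k\text{ output}}a_k\,\sigma(u_k\cdot z)-\mathcal A(\hat S)(Ox)\Big|\le\frac1{2K}.
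\]
\end{proposition}

\begin{proof}
Take $w=K^{-30}/Y$. Apply Proposition \ref{reg}. Then use Lemma \ref{lin} once, to make as many copies of a known multiple of $\eps p$ as are needed below.

\emph{Isolating samples.} Let $v$ be $p$ or one of the vectors $p+z_j/(2Y)$. Since $z_i\cdot z_j\in[\frac34,\frac54]$, the levels of $v$ are at least $3/(4Y)$ apart and are ordered as those of $p$. For an integer $\iota$ with $|\iota|\le(Y+2)/w$, the interval $(\iota w,(\iota+1)w]$ therefore contains at most one level of $v$. Put $Z_\iota(v)=z_i$ if it contains $v\cdot z_i$, and $Z_\iota(v)=0$ if it contains no level.

Take four registers with content $c\eps v$, where $c\in(0,1]$ is known and $1/c=\Os(1)$. Probe two of them with parameters $(\Delta,\nu)$, at the thresholds $c\eps\iota w$ and $c\eps(\iota+1)w$. Probe the other two at the same thresholds with parameters $(\Delta',0)$. For $\Delta,\Delta'\ge1$ these probes are legal, by (d) and because all levels are $\Os(\eps)$. Combine the four results with the signs $+,-,-,+$, using Lemma \ref{lin}. The copies of $v$ cancel, and we obtain
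\begin{equation}\label{slab}
\frac1{24n}\Big(\Delta-\Delta'+\frac{3\nu}m\,ay_i\Big)Z_\iota(v),
\end{equation}
where $i$ is the sample in the interval, if there is one. Taking $\nu=0$, we can create $\lambda Z_\iota(v)$ for any prescribed real $\lambda=\Os(1)$.

\emph{Reading the inputs.} The levels of $Z_\iota(v)$ are all $0$ or all at least $\frac34$. Adding $Qe$ at the threshold $\frac38$ therefore stores a bit that tells whether the interval is occupied. Do this for $v=p$ and all $\iota$. These bits give the levels of $p$ to within $w$. Let $\pi$ list the samples by increasing level, and renumber the samples accordingly.

For each $\iota'$, combine a copy of $c\eps p$ with $c\eps Z_{\iota'}(p)/(2Y)$ by Lemma \ref{lin}. This gives copies of a known multiple of $\eps v$, where $v=p+Z_{\iota'}(p)/(2Y)$. Read the levels of $v$ in the same way. If $Z_{\iota'}(p)=z_j$, then the $i$-th levels of $v$ and $p$ differ by $(1+x_i\cdot x_j)/(2Y)$. So the stored bits determine every $x_i\cdot x_j$ to within $4Yw=4K^{-30}$.

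\emph{Reading the labels.} Let $y'\in K^{-1}(\mathbb Z+\frac12)$ with $|y'|\le K$. Use \eqref{slab} with $v=p$, $\nu=\nu_0$ and $\Delta-\Delta'=-3\nu_0ay'/m$, and multiply all four signs by $a$. This gives
\[
\frac{\nu_0}{8mn}\,(y_i-y')\,Z_\iota(p).
\]
Its levels are all nonpositive or all at least $3\nu_0/(64mnK)$, and the latter number is much larger than $m^{-0.9}$. One Add instruction therefore stores whether the interval holds a sample with $y_i>y'$. These bits determine all labels exactly.

The two sides start from the same vectors $g_k$. Hence they read the same bits, and these bits do not depend on $\mathcal A$.

\emph{Computing.} By Lemma \ref{gate}, each side can now carry out the following polynomial-time computation. Let $X$ be the matrix with rows $x_i$. Compute, to inverse-polynomial accuracy, a nearest positive semidefinite matrix $\check X\check X\T$ of rank $d$ to the approximate Gram matrix. Then $\|\check X\check X\T-XX\T\|_F\le 12nK^{-30}$. Since $X\T X\succeq(n/K)I$, Proposition \ref{tu} gives an orthogonal $O$ such that the rows of $\check X$ satisfy $\|\check x_i-Ox_i\|\le K^{-20}$. Round $\check x_i$ to $\hat x_i\in\mathbb G^d$, and evaluate $\mathcal A(\hat S)$.

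Let $\check z_i=(1,\check x_i)$. For each vector $\omega=\omega_l^{\pm}$ whose sign matches the side, compute
\[
\lambda_i=\check z_i\T\Big(\sum_j\check z_j\check z_j\T\Big)^{-1}\omega .
\]
Then $\sum_i\lambda_i\check z_i=\omega$ and $\sum_i|\lambda_i|\le8K^3$. Round each $\lambda_i$ in binary, to within $K^{-15}$. The vector $\sum_i\lambda_iz_i$ is then within $K^{-10}$ of $\mathrm{diag}(1,O\T)\,\omega$. We write it as
\begin{equation}\label{target}
\sum_{\iota,j}b_{\iota j}\,\gamma_j\,Z_\iota(p),
\end{equation}
where the $\gamma_j$ are $O(\log K)$ fixed signed powers of two and the $b_{\iota j}$ are computed bits.

\emph{Writing.} We first multiply a vector $u=\Os(1)$ by a stored bit $b$ with remainder $u'$. Choose a known $Q'=\Os(1)$ larger than $10(\|u\|+M)$. By Add instructions, change the content of the bit register to $-3Q'(1-b)e+u'$. Average it with a register holding $\frac32u$. That register then holds $u+Q'(1-b)e-u'/3$. Reset it at the threshold $Q'/2$. The result is $\beta$ if $b=0$, and $u-u'/3$ if $b=1$. So it equals $bu$ up to an error of at most $\|\beta\|+M$, however large $u$ is.

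Apply this to $u=2^{J'}\gamma_jZ_\iota(p)/c'$ and $b=b_{\iota j}$, for all $\iota$ and $j$. Here $c'$ is the factor by which Lemma \ref{lin} scales the sum of all these terms. Form that sum and halve it $J'$ times. We obtain \eqref{target} up to an error $2^{-J'}(\|\beta\|+M)$, which is at most $K^{-10}$ for some $2^{J'}=\Os(1)$.

When all vectors have been written, move their registers to slot $L$, and put $E=LD$. There are at most $2K$ output neurons, and each has an error of at most $2K^{-10}$. This gives the stated bound.

The number of registers used is bounded in terms of $K$, $Y$ and $w$ alone, and this fixes $M$. We then choose $N$, $L$, $J'$, $Q'$, $D$ and $\Lambda$, in this order. All of them are $\Os(1)$.
\end{proof}

\subsection{Universality of HRTA}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\mathcal A$ be a learner of size $K$, and let $m\ge K^C$ be even. Then there is a schedule
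\[
s_0=0,\quad s_1,\dots,s_{T-2}\in[0,2],\quad s_{T-1}=1,\qquad T\le m\,(K\log m)^C,
\]
computable from $\mathcal A$, $K$ and $m$ in time polynomial in $m$, such that the following holds.

For every sample satisfying Assumption \ref{data}, with probability at least $1-1/K$ over the initialization, and for all noise with $\|\zeta_k(t)\|\le m^{-2}$, Algorithm 1 satisfies
\[
\sup_{\|x\|\le1}\big|\phi_1(x;\boldsymbol\theta(T))-\mathcal A(\hat S)(Ox)\big|\le\frac1K .
\]
Here $O$ is an orthogonal matrix and $\hat S=((\hat x_i,y_{\pi(i)}))_{i\le n}$, where $\pi$ is a permutation and $\|\hat x_i-Ox_{\pi(i)}\|_\infty\le1/K$. The event, $O$, $\pi$ and the points $\hat x_i$ depend neither on $\mathcal A$ nor on the labels.
\end{theorem}

\begin{proof}
On the event of Lemma \ref{event}, apply Proposition \ref{ops} to the program of Proposition \ref{prog}. The total error is at most $1/(2K)+\Os(1/m)\le1/K$. The event and the bits that determine $O$, $\pi$ and the $\hat x_i$ involve only the inputs and the initialization.

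All parameters are given by explicit formulas, Gaussian quantiles and one scalar equation, which can be solved by bisection. Rounding the $s_t$ to within $m^{-5}$ changes each step by less than $m^{-2}$. The proofs are unaffected if the noise bound is doubled, so this rounding is harmless.
\end{proof}

\begin{remark}
The rotation and the permutation cannot be removed. For every schedule, the law of the noiseless output is unchanged by reordering the sample and is equivariant under orthogonal maps \cite{ng,ab}. On the other hand, they need not be adversarial. They do not depend on $\mathcal A$, so building an independent random rotation and permutation into $\mathcal A$ makes them uniform, up to rounding. Random bits for a randomized learner can be built in likewise.
\end{remark}

\section{Learning Parities by HRTA}\label{sec:par}

For $I\subseteq\{1,\dots,d\}$, let $f_I(\xi)=\prod_{j\in I}\xi_j$ on $\{\pm1\}^d$. The guarantees of \cite{barak,ack} for standard randomly initialized NNs concern sets $I$ that are small or almost everything. We treat all $I$ with one schedule.

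Draw $n=d^3$ uniform points $\xi_i$. Normalize them by $x=c\,(\xi-\av\xi)$, where $c$ makes $\max_i\|x_i\|=\frac12$, and put $y_i=f_I(\xi_i)-\av{f_I}+1$. The \emph{prediction} at $\xi$ is the network output at $x$ with the label shift undone.

\begin{corollary}\label{parity}
There are a width $m=d^{O(1)}$ and one schedule of length $d^{O(1)}$ such that the following hold with probability $1-o(1)$ as $d\to\infty$.
\begin{enumerate}
\item[(i)] For every $I$, the prediction of Algorithm 1 is within $1/d$ of $f_I$ at every point of $\{\pm1\}^d$.
\item[(ii)] Train the same network without noise, with $s\equiv1$, any learning rates in $[0,3]$ and any stopping time. Then its mean squared error on $\{\pm1\}^d$, averaged over $I$, is at least $1-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
With probability $1-o(1)$, the $\xi_i$ are distinct, $\|\av\xi\|\le1$, their covariance is at least $\frac12$ times the identity, and they affinely span $\mathbb F_2^d$ when read as bit vectors. Then Assumption \ref{data} holds with $K$ a large power of $d$, and the whole cube is mapped into $\|x\|\le1$. A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the cube. So each new point raises the rank of the evaluation map with probability at least $\frac14$, until the rank is full. Hence, with probability $1-o(1)$, the only polynomials of degree at most two that vanish at all $\xi_i$ are the combinations of the $\xi_j^2-1$.

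(i) By Theorem \ref{main}, it suffices to give a polynomial-time learner that works in an unknown orthonormal frame. Recovering the axes of a cube is a classical problem \cite{fjk}, and here it can be done exactly. The products $x_i\cdot x_j$ are rational, with denominators at most $16dn^2$. So the learner recovers them exactly from the $\hat x_i$.

Let the columns of $P$ be $d$ linearly independent inputs. The Gram matrix gives $P\T P$ and the coordinates $c_i=P^{-1}x_i$. Compute the polynomials of degree at most two that vanish at all $c_i$. Their quadratic parts are the matrices $P\T\Gamma P$ with $\Gamma$ diagonal. The matrices
\[
P\T\Gamma P\,(P\T P)^{-1}=P\T\Gamma (P\T)^{-1}
\]
can be simultaneously diagonalized over $\mathbb Q$ in polynomial time, starting from a rational basis. Their common eigenvectors are the rows of $P$, up to scale and order. Applying these to the $c_i$ recovers all $\xi_i$, up to one signed permutation of the coordinates.

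In the recovered coordinates $\xi'$, the target is a parity up to sign. Gaussian elimination over $\mathbb F_2$ identifies its support $I'$. The label is a function of $\sum_{j\in I'}\xi'_j$, and the piecewise linear interpolant of this function uses $O(d)$ ReLUs. The sum itself is an affine function of $Ox$. Least squares on the $\hat x_i$ finds it to within $d^{O(1)}/K$. This proves (i) when $K$ is a large enough power of $d$.

(ii) We use the usual dimension argument for kernel methods; see \cite{kms}. By Proposition \ref{lazy}, the prediction is within $m^{-1/4}$ of a space $\mathcal V$ of dimension at most $n+1$ that does not depend on $I$. The $f_I$ form an orthonormal basis. So the average of $\mathrm{dist}(f_I,\mathcal V)^2$ is at least $1-(n+1)2^{-d}$.
\end{proof}

\begin{remark}
This is consistent with the statistical query lower bounds for noisy gradient descent \cite{as,ab}. Our noise is inverse polynomial, but it is much smaller than the contribution of one sample to the gradient. This is the regime in which \cite{akmss} showed that batch gradients can exceed statistical queries.
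\end{remark}

\section{Conclusion}\label{sec:end}

The homotopy parameter can do far more than improve a kernel. With the architecture, the initialization, the loss and the learning rate all fixed, this one scalar decides whether a wide two-layer NN acts as a kernel method or reproduces an arbitrary efficient learner. A hardness result that covers all schedules, at this precision, would therefore have to cover all efficient learners with the same symmetries.

The theorem describes what schedules can do, and it is not a practical method. The polynomials are large, the schedule is not monotone, and the loss is large at intermediate times. We do not know whether universality persists for monotone schedules, for gradient flow, or when both layers are trained.

\appendix

\section{Proof of Lemma \ref{event}}\label{app:event}

Part (a) fails with probability $O(1/m)$, by Gaussian concentration.

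Let $\varrho=\max_i\|z_i\|=\sqrt5/2$, and let $\bar\Phi$ be the standard Gaussian tail. For $1\le\mathsf n\le\sqrt m$, define $t(\mathsf n)$ by $\frac m2\bar\Phi(t(\mathsf n)/\varrho)=\mathsf n$. The event $\mu_k>t(\mathsf n)$ is covered by the $n$ half-spaces $\{g_k\cdot z_i/\|z_i\|>t(\mathsf n)/\varrho\}$, and it contains one of them. So the expected number of such $k$ lies in $[\mathsf n,n\mathsf n]$.

Condition $g_k$ on one of these half-spaces. Its normal coordinate then has density at most $1+t(\mathsf n)/\varrho=O(\sqrt{\log m})$, and its other coordinates remain independent standard Gaussians. So its projection on any unit vector has density $O(\sqrt{\log m})$. For every vector $v\ne0$ and every interval $\mathcal I$, it follows that
\begin{equation}\label{anti}
\mathbf E\,\#\{k\le m/2:\ \mu_k>t(\mathsf n),\ g_k\cdot v\in\mathcal I\}=O\big(n\,\mathsf n\sqrt{\log m}\;|\mathcal I|/\|v\|\big).
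\end{equation}

Let $\mathsf n_1=\lceil\log m\rceil$. Apply \eqref{anti} with $v=z_j-z_l$, which has norm at least $1/K$. It gives $Y=\Os(1)$, independent of $M$ and $w$, such that the following holds with probability at least $1-1/(8K)$. For every $k$ with $\mu_k>t(\mathsf n_1)$, each of the vectors $g_k$ and $g_k+4Rz_i$ has levels at least $1/Y$ apart. We also take $Y\ge10nR$, so that $Y$ bounds the levels of $p$.

Let $\mathsf n_2=2(M+2+8Kn\mathsf n_1)$. Some $\mu_k$ exceeds $t(\mathsf n_1)$, except with probability $e^{-\mathsf n_1}$. By Markov's inequality, at most $8Kn\mathsf n_1$ of them do, except with probability $1/(8K)$. By Chernoff's bound, at least $\mathsf n_2/2$ of them exceed $t(\mathsf n_2)$, except with probability $e^{-\mathsf n_2/8}$.

Choose a partition of mesh at most $w_0<1/Y$, with $t_{N'}=t(\mathsf n_1)$ and $t_N=t(\mathsf n_2)$. By \eqref{anti} with $v=z_i$, and by independence, the expected number of pairs of $\mu_k$ in a common interval is $\Os(w_0)$. This is at most $1/(8K)$ for some $w_0$ with $1/w_0=\Os(1)$. This proves (b) and (c).

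For (d), note that $t(2\mathsf n_2)<t_N-m^{-0.05}$. Apply \eqref{anti} with $\mathsf n=2\mathsf n_2$ and $v=z_i$. Take a union bound over $i$, over the possible values of $i^*$ and $j$, over the partition points, and over the points of $w\mathbb Z\cap[-Y-2,Y+2]$. The failure probability is $\Os(m^{-0.05})$. All failure probabilities together are less than $1/K$. \qed

\section{Two matrix inequalities}

\begin{proposition}[{\cite[Appendix I]{os}}]\label{os}
Let $v_1,\dots,v_n$ be unit vectors with $\|v_i\pm v_j\|\ge\delta$ for $i\ne j$, and let $g$ be a standard Gaussian vector. Then the matrix with entries $(v_i\cdot v_j)\,\mathbf P(g\cdot v_i>0,\ g\cdot v_j>0)$ has smallest eigenvalue at least $\delta/(100n^2)$.
\end{proposition}

\begin{proposition}[{\cite[Lemma 5.4]{tu}}]\label{tu}
Let $X,\check X\in\mathbb R^{n\times d}$, and let $X$ have rank $d$. Then
\[
\min_{O\T O=I}\|\check X-XO\T\|_F^2\le\frac{\|\check X\check X\T-XX\T\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(X\T X)} .
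\]
\end{proposition}

\end{document}
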